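# Loopy Belief Propagation, Inference Families and a Discrete–Gaussian Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe and Fukumizu developed their theory of Loopy Belief Propagation (LBP) for *inference families*: collections of exponential families that are closed under marginalization, such as the multinomial and Gaussian ones. We ask which other inference families exist, and prove two classification theorems on arbitrary state spaces. The first applies to factors of any size whose interactions are almost everywhere continuous functions of the vertex statistics. Every such interaction is, up to one-variable terms, a function of finite-valued statistics plus a bilinear form in Gaussian statistics. Consequently LBP splits into a multinomial LBP and a Gaussian LBP that do not communicate. The second theorem concerns a single positive kernel and assumes neither moments nor smoothness. The posteriors of the tree models built from the kernel lie in finite-dimensional exponential families if and only if it is the product of a finite-state kernel and a Gaussian kernel.

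## 1. Introduction

A graphical model writes a joint density as a product of local factors. Belief Propagation (Pearl, 1988) computes the marginals of a tree-structured model by passing functions, called messages, along the factor graph. On graphs with cycles the same rule is known as *Loopy Belief Propagation* (LBP), and its fixed points are the stationary points of the Bethe free energy (Yedidia et al., 2001).

Since a message is a function, an exact implementation needs a class of functions that is preserved by multiplication and by integration against the factors. Two classes are in everyday use: functions on a finite set, and Gaussian functions. Elsewhere one usually approximates the messages, for example by projection (Minka, 2001). Even conditional Gaussian distributions, which combine the two classes, are not closed under marginalization (Lauritzen, 1992).

Watanabe and Fukumizu (2011) made closure an axiom. For every *inference family*, they relate the Hessian of the Bethe free energy to a graph zeta function and to the stability of LBP. All their examples are multinomial or Gaussian. This leads to the question studied here: "Which inference families exist?"

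Several lines of work come close to it. Mardia et al. (2009) study estimation in exponential families closed under marginalization. Bar-Lev et al. (1994) classify the natural exponential families on $\mathbb R^n$ whose coordinates again form natural exponential families. They find six irreducible types, including Poisson and gamma types. In their setting each variable has one scalar statistic, and the dependence is frozen into the base measure. Besag (1974) and Arnold and Strauss (1991) describe the densities whose conditionals lie in given exponential families. Sokoloski (2024) characterizes, by a functional equation for a log partition function, those for which one of the marginals also stays in its family, and gives solutions other than the classical ones. We are not aware of a classification under the closure that message passing requires.

We first classify the inference families whose interactions are functions of the vertex statistics, subject to a local boundedness condition (Theorem 6). The hypothesis holds, for instance, when the statistics of each vertex include its coordinates and the interactions are continuous almost everywhere. It turns out to be equivalent to closure under conditioning. In such a family each variable has a finite-valued part and an independent Gaussian part. Finite-valued parts interact only with each other, Gaussian parts interact only in pairs, and nothing else interacts.

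An inference family lets the strength of an interaction vary, and the proof uses this freedom. Our second result does without it (Theorem 9). We fix one kernel, place it on every edge of a tree, and observe some vertices. If the resulting log-posteriors span a finite-dimensional space, the same dichotomy holds. Long paths take over the role of weak couplings. Both proofs identify Gaussian laws by showing that a cumulant generating function is a polynomial, a classical device in characterization problems (Kagan et al., 1973).

Section 2 fixes the setting. Section 3 introduces discrete and Gaussian statistics and proves an algebraic result on translates of a log partition function. Section 4 contains the two theorems. Section 5 derives consequences for LBP and gives examples showing that the hypotheses are needed. Section 6 concludes, and three lemmas are proved in the appendix.

## 2. Preliminaries

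Subsection 2.1 recalls the definitions of Watanabe and Fukumizu (2011). Subsection 2.2 explains how null sets are handled.

### 2.1 Inference families and the LBP algorithm

Let $T$ be a vector-valued statistic on a $\sigma$-finite measure space $(\mathcal X,\nu)$. Its *log partition function* is $\psi(t)=\log\int e^{t\cdot T}d\nu$. We write $\Theta$ for the interior of $\{\psi<\infty\}$. The *exponential family* of $T$ consists of the densities $e^{t\cdot T-\psi(t)}$ with $t\in\Theta$.

Let $H=(V,F)$ be a hypergraph. Each vertex $i$ carries an exponential family $\mathcal E_i$ on $(\mathcal X_i,\nu_i)$ with statistic $\phi_i$. Each factor $\alpha$ carries an exponential family $\mathcal E_\alpha$ with base measure $\prod_{i\in\alpha}\nu_i$ and statistic
$$\phi_\alpha(x_\alpha)=\big(\phi_{\langle\alpha\rangle}(x_\alpha),\,(\phi_i(x_i))_{i\in\alpha}\big).$$
We call $\phi_{\langle\alpha\rangle}$ the *interaction*. All parameter sets are assumed nonempty and all covariance matrices invertible.

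**Definition 1.** The collection $\{\mathcal E_\alpha,\mathcal E_i\}$ is an *inference family* if, whenever $i\in\alpha$, the $x_i$-marginal of every density in $\mathcal E_\alpha$ belongs to $\mathcal E_i$.

Let $\mathcal V_i$ be the span of $1$ and the components of $\phi_i$. Given compatibility functions $\Psi_\alpha=\exp(\bar\theta_\alpha\cdot\phi_\alpha)$, LBP starts from messages with $\log m^0_{\alpha\to i}\in\mathcal V_i$ and iterates
$$m^{\tau+1}_{\alpha\to i}(x_i)\propto\int\Psi_\alpha(x_\alpha)\prod_{j\in\alpha\smallsetminus i}\ \prod_{\beta\ni j,\,\beta\ne\alpha}m^\tau_{\beta\to j}(x_j)\,d\nu_{\alpha\smallsetminus i}.\tag{1}$$
We consider runs in which the beliefs $b^\tau_\alpha\propto\Psi_\alpha\prod_{j\in\alpha}\prod_{\beta\ni j,\beta\neq\alpha}m^\tau_{\beta\to j}$ belong to $\mathcal E_\alpha$. Then $\log m^\tau_{\alpha\to i}\in\mathcal V_i$ at all times.

### 2.2 Finite-dimensional function spaces

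Let $\mathcal V$ be an $R$-dimensional space of measurable functions, modulo null sets, on a probability space. It is closed under limits in probability, and on it convergence in probability is equivalent to convergence in norm.

Fix representatives of a basis. An *interpolation scheme* consists of points $x^1,\dots,x^R$ and functions $\ell_1,\dots,\ell_R\in\mathcal V$ such that
$$f(x)=\sum_l\ell_l(x)f(x^l)\qquad(f\in\mathcal V).$$
A tuple of points gives a scheme exactly when the basis has nonzero determinant on it. Such tuples form a set of positive measure, so every set of full measure contains a scheme.

Part (ii) of the next lemma is the observation of Besag (1974) and Arnold and Strauss (1991).

**Lemma 2.** (i) *If $u(x,\omega)$ is jointly measurable and $u(\cdot,\omega)\in\mathcal V$ for almost every $\omega$, then $u(x,\omega)=\sum_l\ell_l(x)u(x^l,\omega)$ almost everywhere, for almost every scheme.*

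(ii) *If a measurable function of $(x_i)_{i\in\alpha}$ lies in $\mathcal V_i$ as a function of each $x_i$, for almost all values of the other variables, then it lies in $\bigotimes_{i\in\alpha}\mathcal V_i$.*

*Proof.* The determinant formed by evaluating $u(\cdot,\omega)$ and the basis at $x,x^1,\dots,x^R$ vanishes almost everywhere. Fubini's theorem and Cramer's rule give (i). Applying (i) to one variable at a time gives (ii). ∎

## 3. Discrete and Gaussian statistics

Subsection 3.1 attaches two subspaces to any exponential family. Subsection 3.2 gives a criterion for finding them, which is used for the second theorem.

### 3.1 Definition and basic properties

Let $T$ be a statistic with $\Theta\neq\emptyset$, and let $\mathcal V$ be the span of $1$ and its components. Write $P_t\propto e^{t\cdot T}\nu$ whenever $\psi(t)<\infty$, including boundary points. Define
$$D(\mathcal V)=\{f\in\mathcal V: f\text{ takes finitely many values outside a null set}\},$$
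$$G(\mathcal V)=\{f\in\mathcal V: f\text{ is Gaussian or constant under every }P_t\}.$$
Clearly $D(\mathcal V)$ is a linear space and $D(\mathcal V)\cap G(\mathcal V)=\mathbb R$. The following lemma is proved in Appendix A.

**Lemma 3.** (i) *We have $v\cdot T\in G(\mathcal V)$ if and only if $\partial_v^m\psi$ vanishes on a nonempty open subset of $\Theta$ for some $m$. In particular, $G(\mathcal V)$ is a linear space.*

(ii) *Let $(1,s)$ and $(1,g)$ be bases of $D(\mathcal V)$ and $G(\mathcal V)$. Then $s$ and $g$ are independent under every $P_t$.*

(iii) *If $f\in\mathcal V$ is a function of $(s,g)$, then $f$ is a function of $s$ plus a polynomial of degree at most two in $g$.*

An *adapted basis* of $\mathcal V$ is one that extends $(1,s,g)$. For two such spaces $\mathcal V$ and $\mathcal W$ we have
$$\begin{aligned}&\big(D(\mathcal V)\otimes\mathcal W+\mathcal V\otimes G(\mathcal W)\big)\cap\big(\mathcal V\otimes D(\mathcal W)+G(\mathcal V)\otimes\mathcal W\big)\\&\qquad=D(\mathcal V)\otimes D(\mathcal W)+G(\mathcal V)\otimes G(\mathcal W)+\mathcal V+\mathcal W.\end{aligned}\tag{2}$$
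Indeed, each space here is spanned by products of adapted basis elements. A product of two nonconstant elements lies in both spaces on the left exactly when both are discrete or both are Gaussian.

### 3.2 Translates of a log partition function

**Proposition 4.** *Let $\mathcal V$ be a finite-dimensional space of real functions on a set $X$, with an interpolation scheme. Let $\psi$ be real analytic on a nonempty open convex set $C\subset\mathbb R^r$. Suppose that $a_n\to0$ in $\mathcal V^r$, that $C+a_n(X)\subset C$, and that*
$$\psi(t+a_n(x))=\sum_l\ell_l(x)\,\psi(t+a_n(x^l))\qquad(t\in C,\ x\in X).\tag{3}$$
*Then there is a subspace $N\subset\mathbb R^r$ with the following properties.*

(i) *For each $v\in N$, some power of $\partial_v$ annihilates $\psi$.*

(ii) *For all large $n$, the function $a_n$ takes finitely many values modulo $N$.*

*Proof.* Let $I$ be the ideal of complex polynomials $p$ with $p(\partial)\psi=0$, and let $Z\subset\mathbb C^r$ be its zero set. Put
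$$N=\{v\in\mathbb R^r: v\cdot\xi=0\text{ for all }\xi\in Z\}.$$
Hilbert's Nullstellensatz gives (i). Finitely many points of $Z$ suffice to define $N$. For (ii), it is therefore enough to fix $\xi\in Z$ and show that $a_n$ eventually lies in the linear space
$$\mathcal L=\{a\in\mathcal V^r:\xi\cdot a\text{ takes finitely many values}\}.$$
Suppose that infinitely many $a_n$ lie outside $\mathcal L$.

First we replace the sequence by an arc. Fix $t_0\in C$. For $x\in X$ and a multi-index $\beta$, consider the analytic germ at $a=0$
$$H_{x,\beta}(a)=\partial^\beta\psi(t_0+a(x))-\sum_l\ell_l(x)\,\partial^\beta\psi(t_0+a(x^l)).$$
The ring of analytic germs is Noetherian, so finitely many of these germs generate the same ideal as all of them. By (3), their common zero set contains $a_n$ for large $n$.

The curve selection lemma states that a point in the closure of a semianalytic set is the endpoint of an analytic arc otherwise contained in the set (Łojasiewicz, 1965). It gives an analytic arc $a_\epsilon$ in $\mathcal V^r$, vanishing at $\epsilon=0$, with $a_\epsilon\notin\mathcal L$ for $\epsilon>0$. Along this arc every $H_{x,\beta}$ vanishes as a power series in $\epsilon$.

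Next we replace $\psi$ by an exponential. Expand
$$e^{\zeta\cdot a_\epsilon(x)}-\sum_l\ell_l(x)\,e^{\zeta\cdot a_\epsilon(x^l)}=\sum_{j\ge0}p_{x,j}(\zeta)\,\epsilon^j.$$
The $p_{x,j}$ are polynomials because the arc starts at $0$. By Taylor's formula, the coefficient of $\epsilon^j$ in $H_{x,\beta}(a_\epsilon)$ is $(\partial^\beta p_{x,j}(\partial)\psi)(t_0)$. This vanishes for all $\beta$, so $p_{x,j}\in I$ and $p_{x,j}(\xi)=0$. Hence the functions $\epsilon\mapsto e^{\xi\cdot a_\epsilon(x)}$, for $x\in X$, span a space of finite dimension $d\geq1$. They satisfy a common linear differential equation of order $d$, whose leading coefficient $q(\epsilon)\not\equiv0$ is the Wronskian of a basis.

Finally, write $\xi\cdot a_\epsilon(x)=c(\epsilon)\cdot f(x)$, where $f:X\to\mathbb C^m$ and $c_1,\dots,c_m$ are linearly independent analytic functions vanishing at $0$. Substituting $e^{c(\epsilon)\cdot w}$ into the differential equation gives
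$$q(\epsilon)\,(c'(\epsilon)\cdot w)^d+(\text{terms of degree}<d\text{ in }w)=0\qquad(w\in f(X)).$$
The derivatives $c_j'$ are also linearly independent. We can thus choose $\epsilon_1,\dots,\epsilon_m$ with $q(\epsilon_j)\neq0$ such that the $z_j=c'(\epsilon_j)\cdot w$ are coordinates on $\mathbb C^m$. The corresponding $m$ equations express each $z_j^d$ as a polynomial of lower total degree. Their quotient algebra has dimension at most $d^m$, so they have finitely many solutions. Hence $f(X)$ is finite and $a_\epsilon\in\mathcal L$, a contradiction. ∎

In our application, (3) is known at first only for $t$ in a semigroup. The next lemma, proved in Appendix A, extends it to all $t$.

**Lemma 5.** *Let $\Sigma\subset\mathbb R^r$ contain $0$ and be closed under addition. Suppose that its intersection with every neighborhood of $0$ spans $\mathbb R^r$. Then the interior $C$ of its convex hull meets $\Sigma$ and satisfies $C+\Sigma\subset C$. An analytic function on $C$ that vanishes on $\Sigma\cap C$ is identically zero.*

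## 4. Main theoretical results

Subsection 4.1 treats inference families, and Subsection 4.2 treats a single kernel.

### 4.1 Classification of inference families

Write $D_i=D(\mathcal V_i)$ and $G_i=G(\mathcal V_i)$, with bases $(1,s_i)$ and $(1,g_i)$. These depend only on the vertex $i$.

**Theorem 6.** *For a factor $\alpha$ of an inference family, the following are equivalent.*

(a) *Almost everywhere, $\phi_{\langle\alpha\rangle}=\Phi((\phi_i)_{i\in\alpha})$ for a Borel function $\Phi$ that is bounded in a neighborhood of almost every value of $(\phi_i)_{i\in\alpha}$.*

(b) *For all $b_\alpha\in\mathcal E_\alpha$ and $i\in\alpha$, we have $\log b_\alpha(\,\cdot\mid x_{\alpha\smallsetminus i})\in\mathcal V_i$ for almost every $x_{\alpha\smallsetminus i}$.*

(c) *Every component of $\phi_{\langle\alpha\rangle}$ belongs to*
$$\bigotimes_{i\in\alpha}D_i\;+\sum_{\{i,j\}\subset\alpha,\ i\neq j}G_i\otimes G_j\;+\;\sum_{i\in\alpha}\mathcal V_i.\tag{4}$$

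Before the proof we introduce some notation. Fix $b_\alpha\in\mathcal E_\alpha$, with marginals $b_i\in\mathcal E_i$, and put
$$h=\log\Big(b_\alpha\Big/\prod_{i\in\alpha}b_i\Big).$$
For $t=(t_i)_{i\in\alpha}$, let $\mathrm E_t$ denote expectation under the product measure $P_t\propto\prod_i e^{t_i\cdot\phi_i}b_i\nu_i$. Choose a small closed box $B=\prod_iB_i$ around $0$ such that the tilts of $b_\alpha$ and $b_i$ by $t\in B$ remain in their families.

For $0<J\le1$, the natural parameter of $e^{Jh}P_t$ is a convex combination of an interior point, with weight $J$, and a point where the log partition function is finite. It is therefore an interior point. Definition 1 then gives
$$f^i_{t,J}:=\log\mathrm E_t[e^{Jh}\mid x_i]\in\mathcal V_i\qquad(t\in B,\ 0\le J\le1).\tag{5}$$
The value $J=0$ may lie on the boundary of the parameter set, as it does for the interaction $-x_i^2x_j^2$. We therefore need the following lemma, proved in Appendix A.

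**Lemma 7.** *Under* (a), *$\mathrm E_t|h|<\infty$ for all $t\in B$.*

*Proof of Theorem 6.* (c)⇒(a) holds with a polynomial $\Phi$.

(a)⇒(b). By Lemma 7 and dominated convergence, $f^i_{t,J}/J\to\mathrm E_t[h\mid x_i]$ as $J\downarrow0$. This limit lies in $\mathcal V_i$. By Lemma 2(i), there is a scheme such that
$$\mathrm E_t\Big[h(x,\cdot)-\sum_l\ell_l(x)h(x^l,\cdot)\Big]=0$$
for almost all $x\in\mathcal X_i$ and $t\in B$. The integrand is a function of $(\phi_j)_{j\in\alpha\smallsetminus i}$, so it vanishes by uniqueness of Laplace transforms. This proves (b).

(b)⇒(c). Lemma 2(ii) gives $h\in\bigotimes_i\mathcal V_i$, so $h$ has moments of all orders. Fix $i\neq j$ in $\alpha$ and $t$ in the interior of $B$. Write $x=x_i$, $y=x_j$ and
$$\bar h(x,y):=\mathrm E_t[h\mid x,y]=a(x)\cdot c(y)+a_0(x)+c_0(y).$$
Here $a$ and $c$ are $\mathbb R^m$-valued, $(1,a)$ is linearly independent in $\mathcal V_i$, and $(1,c)$ is linearly independent in $\mathcal V_j$. Note that $\bar h$ does not depend on $t_i$ or $t_j$. Let
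$$U=\{\xi\in\mathbb R^m:\xi\cdot a\in D_i\}.$$
We shall show that $v\cdot c\in G_j$ for every $v\in U^\perp$.

*Step 1: tails.* The second right derivative of $f^j_{t,J}$ at $J=0$ is $\mathrm{Var}_t[h\mid y]$, which therefore lies in $\mathcal V_j$. The covariance matrix of $a$ is positive definite, so
$$\mathrm{Var}_t[h\mid y]\ \ge\ \mathrm{Var}_t[\bar h\mid y]\ \ge\ \gamma|c(y)|^2-\gamma'$$
for some $\gamma,\gamma'>0$. Every element of $\mathcal V_j$ has an exponential moment. Hence $\mathrm E_te^{\delta|c|^2}<\infty$ for some $\delta>0$, and
$$L(z)=\mathrm E_t\,e^{z\,v\cdot c}$$
is an entire function of order at most two.

*Step 2: shared zeros.* For $0\le J\le 1/4$ put
$$\Xi_x(z,J)=\mathrm E_t[e^{Jh+z\,v\cdot c}\mid x].$$
For almost every $x$, Hölder's inequality shows that $\Xi_x$ and $\partial_J\Xi_x$ are jointly continuous and entire in $z$. Also $\Xi_x(z,0)=L(z)$.

A small real $z$ only changes $t_j$, so by (5) the function $x\mapsto\log\Xi_x(z,J)$ lies in $\mathcal V_i$. Use this for rational $(z,J)$, and choose a scheme $x^1,\dots,x^R$ in a common set $X$ of full measure. Extend the interpolation identity by continuity, differentiate in $z$, and continue analytically. We obtain
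$$\frac{\partial_z\Xi_x}{\Xi_x}=\sum_l\ell_l(x)\,\frac{\partial_z\Xi_{x^l}}{\Xi_{x^l}}\qquad(x\in X)$$
as meromorphic functions of $z$. Thus every zero of $\Xi_x(\cdot,J)$ is a zero of one of the $R$ functions $\Xi_{x^l}(\cdot,J)$.

*Step 3: velocities of the zeros.* Suppose that $L$ has a zero $z_0$ of multiplicity $n\ge1$. Take a closed disc around $z_0$ containing no other zero. For small $J$, the function $\Xi_x(\cdot,J)$ has exactly $n$ zeros in the disc. Their sum is
$$S_x(J)=\frac1{2\pi\sqrt{-1}}\oint z\,\frac{\partial_z\Xi_x}{\Xi_x}\,dz.$$
Let $x$ range over any finite subset of $X$. By Step 2, $S_x(J)$ takes at most $(nR)^n$ values once $J$ is small. Since $S_x(0)=nz_0$ for all $x$, the derivative $S_x'(0)$ takes at most $(nR)^n$ values on $X$. Integration by parts gives
$$S_x'(0)=-\operatorname*{Res}_{z=z_0}\frac{\mathrm E_t[\bar h(x,\cdot)\,e^{z\,v\cdot c}]}{L(z)}=-\xi\cdot a(x)+\text{const},\qquad \xi:=\operatorname*{Res}_{z=z_0}\frac{\mathrm E_t[c\,e^{z\,v\cdot c}]}{L(z)}.$$
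So the real and imaginary parts of $\xi$ lie in $U$, and $v\cdot\xi=0$. But $v\cdot\xi$ is the residue of $L'/L$, which equals $n$. This contradiction shows that $L$ has no zeros.

By Hadamard's factorization theorem, $\log L$ is a polynomial of degree at most two. This holds for an open set of $t_j$, so Lemma 3(i) gives $v\cdot c\in G_j$.

*Step 4: conclusion.* Splitting $a\cdot c$ along $U\oplus U^\perp$ gives $\bar h\in D_i\otimes\mathcal V_j+\mathcal V_i\otimes G_j$. Exchanging $i$ and $j$ and using (2), we find
$$\bar h\in D_i\otimes D_j+G_i\otimes G_j+\mathcal V_i+\mathcal V_j.$$
As $t_k$ varies, the mean of $\phi_k$ fills an open set. Hence the expectations over the remaining variables span the dual of $\bigotimes_{k\ne i,j}\mathcal V_k$.

Now expand $h$ in adapted bases. We have shown that, in each monomial that occurs, any two nonconstant factors are both discrete or both Gaussian. Therefore
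$$h=d+q+\sum_i f_i,$$
where $d\in\bigotimes_iD_i$, $f_i\in\mathcal V_i$, and $q$ is a polynomial in $(g_i)_{i\in\alpha}$ that is affine in each $g_i$.

By the Cauchy–Schwarz inequality, $\mathrm E_0e^{Jq}<\infty$ for small $J>0$. Suppose that $\deg q\ge3$. The top-degree part of $q$ has mean zero under the standard Gaussian law, so it is positive on some open cone. On a smaller cone $q$ grows at least cubically, which contradicts integrability. Thus $\deg q\le2$, and $h$ lies in (4).

As $b_\alpha$ varies over $\mathcal E_\alpha$, the functions $h$ span the components of $\phi_{\langle\alpha\rangle}$ modulo $\sum_i\mathcal V_i$. This proves (c). ∎

### 4.2 Classification of single kernels

Let $(\mathcal X,P)$ and $(\mathcal Y,Q)$ be probability spaces. A *kernel* is a positive measurable function $k(x,y)$ such that $k\,(P\otimes Q)$ has marginals $P$ and $Q$. Every pairwise belief gives one, namely $b_{ij}/(b_ib_j)$. The standard bivariate Gaussian law with correlation $\rho$ gives the *Mehler kernel*
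$$M_\rho(g,g')=\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho gg'-\rho^2(g^2+g'^2)}{2(1-\rho^2)}.$$

Take a finite tree whose vertices carry $\mathcal X$ and $\mathcal Y$ alternately. The product of $k$ over its edges is a probability density. A *posterior* is the conditional density of one vertex given the values of some other vertices, relative to $P$ or $Q$. These are the functions that Belief Propagation computes.

**Definition 8.** A kernel is *closed* if there are finite-dimensional function spaces $\mathcal V$ on $\mathcal X$ and $\mathcal W$ on $\mathcal Y$ that contain the log-posteriors for every tree, every set of observed vertices, and almost every observation.

**Theorem 9.** *A kernel is closed if and only if, almost everywhere,*
$$k(x,y)=\kappa(s(x),s'(y))\prod_{p=1}^mM_{\rho_p}(g_p(x),g_p'(y)).\tag{6}$$
*Here $m\geq0$, $0<\rho_p<1$, the maps $s$ and $s'$ take finitely many values, and $\kappa$ is a kernel between their laws. The vector $g$ is standard Gaussian and independent of $s$ under $P$, and likewise for $g'$ and $s'$ under $Q$.*

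*Proof.* Under (6), each tree model is the product of a finite-state model and an independent Gaussian model. Every log-posterior on $\mathcal X$ is then a function of $s$ plus a quadratic polynomial in $g$, and similarly on $\mathcal Y$. So $k$ is closed.

Conversely, let $k$ be closed. We may assume that $\mathcal V$ and $\mathcal W$ contain the constants.

*Step 1: long paths.* Let $K:L^2(Q)\to L^2(P)$ be the conditional expectation operator with kernel $k$. The two ends of a path with $2n+1$ edges have joint density $k_n$, the kernel of $(KK^*)^nK$. Observing either end and using Lemma 2(ii), we get
$$h_n:=\log k_n\in\mathcal V\otimes\mathcal W.$$

If $KK^*f=f$, then $f(x)$ has zero conditional variance given $y$. Since $k>0$, this forces $f$ to be constant. By the spectral theorem, $(KK^*)^nf\to\int f\,dP$ in $L^2$. By density the same holds in $L^1$ for $f\in L^1$. Applying this to $k(\cdot,y)$ and integrating over $y$ gives $k_n\to1$ in $L^1$. Hence $h_n\to0$ in $\mathcal V\otimes\mathcal W$.

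For each $n$, consider the smallest subspaces of $\mathcal V$ and $\mathcal W$ that contain $1$ and whose tensor product contains $h_n,h_{n+1},\dots$. They decrease with $n$, so from some $n_0$ on they equal fixed spaces $\mathcal V'$ and $\mathcal W'$. From now on $n\geq n_0$. Choose a basis $(1,T)$ of $\mathcal W'$, with $T$ valued in $\mathbb R^r$, and write
$$h_n(x,y)=a_n(x)\cdot T(y)+c_n(x),\qquad\psi(t)=\log\int e^{t\cdot T}dQ.$$

Let $A_n$ be the support of the law of $a_n$. Let $\Sigma$ be the set of finite sums of elements of $\bigcup_nA_n$, including $0$. By minimality of $\mathcal W'$, each union $A_n\cup A_{n+1}\cup\cdots$ spans $\mathbb R^r$. Choose a scheme for $\mathcal V$ with $a_n(x^l)\in A_n$ for all $n$ and $l$. The vectors $a_n(x^l)$ have the same span as $A_n$, and they tend to $0$. Thus $\Sigma$ satisfies the hypothesis of Lemma 5. Let $C$ be the interior of its convex hull.

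*Step 2: branching.* Join paths with $2n_1+1,\dots,2n_p+1$ edges at a common vertex of type $\mathcal Y$. Their free ends have joint density
$$\exp\Big(\psi\Big(\sum_ja_{n_j}(x_j)\Big)+\sum_jc_{n_j}(x_j)\Big).\tag{7}$$
This is finite almost everywhere. So $\Sigma$ lies in the closure of the convex set $\{\psi<\infty\}$, and $C$ lies in its interior. In particular, $\psi$ is analytic on $C$ and Lemma 3 applies to $\mathcal W'$.

Now observe all the free ends but one. Closedness and (7) show that, for each $n$, we have $\psi(t+a_n(\cdot))\in\mathcal V$ for a dense set of $t\in\Sigma$. For each $n$, keep countably many such $t$, dense in $\Sigma\cap C$. Take a set $X$ of full measure on which all these memberships hold pointwise and $a_n(x)\in A_n$ for all $n$.

With a scheme in $X$, identity (3) holds for the chosen $t$. It extends to $\Sigma\cap C$ by continuity, and to $C$ by Lemma 5. Proposition 4 and Lemma 3(i) now give
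$$h_n\in D(\mathcal V')\otimes\mathcal W'+\mathcal V'\otimes G(\mathcal W')$$
for all large $n$. The same argument applies with $x$ and $y$ exchanged.

Fix one large $n$. By (2) and a singular value decomposition of the Gaussian part,
$$h_n=d(s,s')+\sum_{p=1}^m\beta_p\,g_pg_p'+(\text{a function of }x)+(\text{a function of }y),$$
where $\beta_p>0$, the maps $s,s'$ are finite-valued, and $g,g'$ are standard Gaussian. Lemma 3(ii), at $t=0$, gives the independence stated in the theorem.

*Step 3: the one-variable terms.* A positive matrix can be scaled by rows and columns to have any prescribed positive marginals of equal total mass (Sinkhorn, 1967). We use this to scale $e^d$ to a kernel $\tilde\kappa$. Define $\tilde\rho_p\in(0,1)$ by $\tilde\rho_p/(1-\tilde\rho_p^2)=\beta_p$.

By independence, $\tilde k=\tilde\kappa\prod_pM_{\tilde\rho_p}$ is a kernel, and $k_n=\tilde k\,e^{u(x)+w(y)}$ for some $u$ and $w$. The two kernels have the same marginals, so
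$$\int(k_n-\tilde k)\,(\arctan u+\arctan w)\,d(P\otimes Q)=0.$$
Both factors of the integrand have the sign of $u+w$. Hence $u+w=0$ and $k_n=\tilde k$.

*Step 4: back to one edge.* Put $\rho_p=\tilde\rho_p^{1/(2n+1)}$. Regard $\tilde\kappa$ as an operator between the $L^2$ spaces of $s'$ and $s$, and define $\kappa$ by taking the $(2n+1)$-th roots of its singular values. Let $K_1$ be the bounded operator whose integral kernel is the right side of (6).

Composing Mehler kernels multiplies their correlations. By independence it follows that
$$(K_1K_1^*)^nK_1=(KK^*)^nK.$$
Thus the self-adjoint operators $\begin{pmatrix}0&K\\K^*&0\end{pmatrix}$ and $\begin{pmatrix}0&K_1\\K_1^*&0\end{pmatrix}$ have the same $(2n+1)$-th power. Self-adjoint odd roots are unique, so $K=K_1$. This is (6), and $\kappa$ is a kernel because $k$ is. ∎

## 5. Analysis of LBP and of the hypotheses

Subsections 5.1 and 5.2 apply Theorem 6 to the algorithm and to particular state spaces. In both, every factor is assumed to satisfy the equivalent conditions of that theorem. Subsection 5.3 shows what can happen without our hypotheses.

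### 5.1 Splitting of the LBP algorithm

By Theorem 6, each compatibility function has the form
$$\Psi_\alpha=\exp\Big(d_\alpha(s_\alpha)+q_\alpha(g_\alpha)+\sum_{i\in\alpha}f_{\alpha i}(x_i)\Big),$$
with $q_\alpha$ quadratic and $f_{\alpha i}\in\mathcal V_i$.

**Corollary 10.** *For $\tau\ge1$ the messages factorize as*
$$m^\tau_{\alpha\to i}(x_i)\propto e^{f_{\alpha i}(x_i)}\,m^{D,\tau}_{\alpha\to i}(s_i)\,m^{G,\tau}_{\alpha\to i}(g_i),$$
*where $m^D$ follows the LBP update of a multinomial model on $H$ and $m^G$ follows that of a Gaussian model on $H$.*

*Proof.* Put $\tilde m_{\alpha\to i}=e^{-f_{\alpha i}}m_{\alpha\to i}$ and $\tilde\nu_i=\exp(\sum_{\alpha\ni i}f_{\alpha i})\,\nu_i$. Then $\tilde m$ obeys (1) with factors $e^{d_\alpha+q_\alpha}$ and base measures $\tilde\nu_i$. For $\tau\ge1$, $\log\tilde m^\tau_{\alpha\to i}$ lies in $\mathcal V_i$ and is a function of $(s_i,g_i)$. Lemma 3(iii) gives the factorization.

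The $x_i$-marginal of $b^1_\alpha$ belongs to $\mathcal E_i$, and as a measure it is $\tilde\nu_i$ times a product of such messages. By Lemma 3(ii), the image of $\tilde\nu_i$ under $(s_i,g_i)$ is therefore the product of a measure on a finite set and a measure $e^{q_i(g)}dg$ with $q_i$ quadratic. So the integral in (1) factorizes as well. ∎

Watanabe and Fukumizu (2011) show that the derivative of the update at a fixed point is the matrix $\mathcal M(\boldsymbol u)$, and that $\det(I-\mathcal M(\boldsymbol u))^{-1}$ is their graph zeta function. The update maps into an affine space of log-messages on which it agrees with the product update of Corollary 10. Hence every nonzero eigenvalue of $\mathcal M(\boldsymbol u)$ is an eigenvalue of its multinomial or its Gaussian counterpart.

### 5.2 Special cases: connected, countable and compact spaces

Call a vertex *connected* if $\mathcal X_i$ is a connected topological space, $\nu_i$ has full support, and $\phi_i$ is continuous.

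**Corollary 11.** (i) *A connected vertex interacts only through bilinear forms in Gaussian statistics.*

(ii) *A vertex with countable $\mathcal X_i$, or with bounded $\phi_i$, interacts only through finite-valued statistics.*

(iii) *A connected vertex with compact $\mathcal X_i$ does not interact at all.*

*Proof.* In case (i), $D_i=\mathbb R$. In case (ii), $G_i=\mathbb R$. In case (iii) both hold. Now apply (4). ∎

Thus no finite list of continuous statistics gives interacting angles, directions or rotations an inference family closed under conditioning. Unbounded counts can interact only through a finite partition of their values.

### 5.3 Necessity of the hypotheses

Theorem 6 uses a variable coupling, and Theorem 9 uses observations. With neither, the dichotomy fails, as the list of Bar-Lev et al. (1994) shows. Here is a classical instance (see also Diaconis et al., 2008).

**Example 1 (Gamma–Poisson pair).** Let $x>0$, $y\in\{0,1,\dots\}$ and $a>0$. Take
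$$d\nu_1=x^{a-1}dx,\qquad\nu_2(y)=\Gamma(a+y)/y!,\qquad\Psi(x,y)=x^y/\Gamma(a+y).$$
The factor sends $e^{-\beta x}$ to $\beta^{-a-y}$ and sends $z^y$ to $e^{zx}$. So messages close on the statistics $x$ and $y$. By Theorem 6, the powers of $\Psi$ do not form an inference family with these statistics. By Theorem 9, the associated kernels are not closed.

Some condition such as (a) is also needed in Theorem 6. The fixed-mean Gaussian family, with $\phi_i=x_i^2$ and interaction $x_ix_j$, violates (a), but it sits inside the full Gaussian family. The next family has no such extension.

**Example 2 (A hidden angle).** Fix a real number $N>1$. Let $x_i=(r_i,\omega_i)\in(0,\infty)\times\mathbb R/\mathbb Z$, with base measure $r^{N-1}dr\,d\omega$ and statistic $\phi_i=r_i^2$. Let $c$ be the increasing function on $[0,1)$ whose law has density proportional to $(1-u^2)^{(N-3)/2}$ on $(-1,1)$. Take the interaction $r_ir_j\,c(\omega_i-\omega_j)$.

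The odd moments of $c$ vanish, and its $2n$-th moment is $(1/2)_n/(N/2)_n$, in rising factorials. Expanding the exponential gives
$$\int e^{Jr_ir_jc(\omega_i-\omega_j)-\beta r_j^2}\,d\nu_j\ \propto\ \sum_{n\geq0}\frac{(Jr_i)^{2n}(1/2)_n}{(2n)!\,\beta^n}=e^{J^2r_i^2/(4\beta)}.$$
So this is an inference family. Since $c$ is not a trigonometric polynomial, the interaction has infinite rank. It is not of the form (4) for any finite enlargement of the vertex statistics.

## 6. Summary and discussions

We have determined the inference families that are closed under conditioning, and the positive kernels whose tree posteriors stay in finite-dimensional exponential families. In both cases the interacting part is a finite-state model alongside an independent Gaussian model. Within this class, the two kinds of example given by Watanabe and Fukumizu (2011) account for all LBP dynamics. For any other positive kernel, no fixed exponential family represents the posteriors of all trees exactly.

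### 6.1 Path forward

We have not classified the inference families that violate condition (a), and Example 2 shows that their list is longer. We do not know whether the local boundedness in (a), which is used only in Lemma 7, can be dropped. It also remains open whether paths alone suffice in Definition 8, and what replaces Theorem 9 for kernels with zeros.

## Appendix A. Detailed proofs

**Proof of Lemma 3.** If $\psi(t)<\infty$ and $t_0\in\Theta$, then $P_{t+\lambda(t_0-t)}\to P_t$ in total variation as $\lambda\downarrow0$, by dominated convergence. Gaussianity and independence pass to such limits. So it suffices to consider $t\in\Theta$.

(i) If $v\cdot T\in G(\mathcal V)$, its third cumulant $\partial_v^3\psi$ vanishes. Conversely, if $\partial_v^m\psi$ vanishes on an open set, it vanishes on $\Theta$. The cumulant generating function of $v\cdot T$ under each $P_t$ is then a polynomial. By the theorem of Marcinkiewicz (1939), a polynomial cumulant generating function has degree at most two. Linearity of $G(\mathcal V)$ follows by expanding $(\partial_v+\partial_w)^5\psi$.

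(ii) Tilt $P_t$ by $e^{u\cdot s}$. The new law of $g$ is Gaussian. It is also a mixture of the finitely many conditional laws of $g$ given $s$ under $P_t$. Distinct Gaussian laws are linearly independent, so only finitely many laws occur as $u$ varies. By continuity only one occurs. Hence
$$\mathrm E[f(g)e^{u\cdot s}]=\mathrm E[f(g)]\,\mathrm E[e^{u\cdot s}]$$
under $P_t$, for all bounded $f$ and all $u$. This is independence.

(iii) Compare $P_t$ with its tilt by $e^{\epsilon f}$ for small $\epsilon\neq0$. Under both, the law of $(s,g)$ is the product of a law on a finite set and a nondegenerate Gaussian law. The logarithm of their density ratio is $\epsilon f$ plus a constant. ∎

**Proof of Lemma 5.** The convex hull of $\Sigma$ is a convex cone, so $C+\Sigma\subset C$. The sum of a basis contained in $\Sigma$ lies in $\Sigma\cap C$.

Let $\mathcal J$ be the space of analytic functions on $C$ that vanish on $\Sigma\cap C$. Define the subspace
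$$E=\{w\in\mathbb R^r:\partial_w\mathcal J\subset\mathcal J\}.$$
If $f\in\mathcal J$ and $\sigma\in\Sigma\cap C$, then all derivatives of $f$ along $E$ vanish at $\sigma$. So $f$ vanishes on $(\sigma+E)\cap C$, and it suffices to show that $E=\mathbb R^r$.

Otherwise there are $\sigma_j\in\Sigma\smallsetminus E$ tending to $0$. Let $w_j\neq0$ be their projections to $E^\perp$, and pass to a subsequence with $w_j/|w_j|\to w$. For $f$ and $\sigma$ as above and large $j$, the point $\sigma+w_j$ lies in $(\sigma+\sigma_j+E)\cap C$. Thus $f(\sigma+w_j)=0$, and in the limit $\partial_wf(\sigma)=0$. Hence the unit vector $w\in E^\perp$ belongs to $E$, a contradiction. ∎

**Proof of Lemma 7.** Put
$$\epsilon=\epsilon(J)=\sup_{t\in B}\mathrm E_t|e^{Jh}-1|.$$
We have $e^{Jh}\le1+e^h$, and the density of $P_t$ is bounded by a constant times the sum of the densities at the corners of $B$. So $\epsilon\to0$ as $J\downarrow0$. If $\liminf\epsilon/J<\infty$, Fatou's lemma proves the claim. Suppose instead that $\epsilon/J\to\infty$. All estimates below are uniform on $B$.

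The function $f=f^i_{t,J}$ of (5) does not depend on $t_i$, and $\mathrm E_0|e^f-1|\le\epsilon$. Since $\mathcal V_i$ is finite-dimensional, $f\to0$ in norm. For small $f$ we have $\mathrm E_t|e^f-1-f|=O(\|f\|^2)$. Hence $\|f\|=O(\epsilon)$, and
$$\Delta_J(t):=\epsilon^{-1}\mathrm E_t[1-e^{Jh}]=-\epsilon^{-1}\mathrm E_t[f]+O(\epsilon).$$
As a function of $t_i$, therefore, $\Delta_J$ is within $O(\epsilon)$ of the finite-dimensional space $\{t_i\mapsto\mathrm E_t[u]:u\in\mathcal V_i\}$.

Let $\Pi_i$ be a projection onto that space given by interpolation at finitely many points of $B_i$. The $\Pi_i$ are bounded and commute, and $\Delta_J-\Pi_i\Delta_J=O(\epsilon)$. Thus $\Delta_J-(\prod_i\Pi_i)\Delta_J=O(\epsilon)$. Since $|\Delta_J|\le1$, along some sequence $J\downarrow0$ we have $\Delta_J(t)\to\mathrm E_t[w]$ uniformly, with $w\in\bigotimes_i\mathcal V_i$.

By convexity $(e^{Jh}-1)^+\le Je^h$, and the expectation of the right side is $o(\epsilon)$. So the nonnegative functions $w_J=(1-e^{Jh})^+/\epsilon$ also satisfy $\mathrm E_t[w_J]\to\mathrm E_t[w]$ uniformly. The definition of $\epsilon$ then gives
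$$\sup_{t\in B}\mathrm E_t[w]=1.\tag{8}$$

Push the measures $w_JP_0$ and $wP_0$ forward by $(\phi_i)_{i\in\alpha}$, obtaining $\mu_J$ and $\mu$. The Laplace transforms of the $\mu_J$ converge on $B$ to that of $\mu$. By the continuity and uniqueness theorems, $\mu$ is a positive measure and $\mu_J\to\mu$ weakly.

Let $O$ be a bounded open set on which $\Phi$ is bounded. Then $h$ is bounded on the preimage of $O$, so $\mu_J(O)$ is at most a constant times $J/\epsilon$. Hence $\mu(O)=0$. By (a), countably many such sets cover almost all values of $(\phi_i)_{i\in\alpha}$. Therefore $\mu=0$, which contradicts (8). ∎
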